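\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FI}{\mathcal{I}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bt}{\boldsymbol{\theta}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{\bf A Short Derivation of the Limit Law of the Dirichlet Score-Adjusted Moment Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the theorem of Oikonomidis and Trevezas on the score-adjusted moment estimator of the Dirichlet distribution, including the closed form of its asymptotic variance-covariance matrix. The original argument rests on tables of mixed moments of powers and logarithms. These tables can be dispensed with: the centered logarithm of a Dirichlet vector is its score, so a logarithmic factor inside an expectation can be traded for a derivative in the parameter. The computation then comes down to differentiating a quadratic polynomial twice. The same lemma yields the companion theorem for the Multivariate Gamma distribution.
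\end{abstract}

\noindent{\it Keywords:} Dirichlet, Multivariate Gamma, Score-adjusted estimators, Bartlett identities, Asymptotic variance

\section{Introduction}

\subsection{Study Domain}

The likelihood equations of the Dirichlet family involve the digamma function and have to be solved numerically. An explicit alternative is the score-adjusted moment estimator (SAME), which is built from the sample means of the coordinates and from their sample covariances with their own logarithms. Its asymptotic normality is a routine consequence of the delta method. The work lies in finding the limiting variance-covariance matrix, and that is the step simplified here.

\subsection{State of the Art}

Estimators based on $\CC(X,\log X)$ were given by \citet{wiens2003} and \citet{ye2017} for the Gamma distribution, and by \citet{tamae2020} for the Beta distribution. The Beta case was also treated by \citet{papadatos2022}, through a Stein-type identity and U-statistics, and by \citet{chen2022}, through a $5\times5$ matrix of mixed logarithmic covariances.

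The result in every dimension $k$ is due to \citet[Theorem 3.6]{ot2023}. They write the limiting matrix as $\mathbf{G}\mathbf{V}\mathbf{G}^\top$, where $\mathbf{V}$ is the $3k\times3k$ variance-covariance matrix of $(\mathbf{X},\log\mathbf{X},\mathbf{X}\log\mathbf{X})$. Their proof draws on four appendix lemmas, stated without proof: digamma recurrences, derivatives of gamma ratios, a table of twelve expectations, and a table of thirteen variances and covariances. A few of these entries serve other estimators. The product $\mathbf{G}\mathbf{V}\mathbf{G}^\top$ is left unevaluated there. Its closed form is recorded in \citet[Proposition 3]{ot2026}, with a reference to the 2025 version of the earlier study. That version was not available to me, so the comparisons below concern the 2023 text.

\subsection{Study Innovation}

The contribution is the proof; the estimator and its limit law belong to the authors just cited. A single differentiation rule replaces the four appendix lemmas. Its only inputs are the mean of $\mathbf{X}$, the variance-covariance matrix of $\mathbf{X}$, and the Fisher information. No mixed logarithmic moment is integrated, no polygamma recurrence is used, and no block matrices are multiplied out. The proof delivers $\mathbf{G}$, all of $\mathbf{V}$, and the closed form of $\mathbf{G}\mathbf{V}\mathbf{G}^\top$, for every $k\ge2$ and all positive parameters.

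The tools are classical. The differentiation rule is the one behind the identities of \citet{bartlett1953}, and centering the two factors is the usual way to linearize a sample covariance. Applying the rule twice to obtain a variance parallels the second order Stein formula \citep[see][]{bellec2021}, where the derivatives are taken in the observation instead of the parameter.

\section{Foundations}

Indices $i,j$ range over $[k]=\{1,\dots,k\}$, $\delta_{ij}$ is the Kronecker delta, $\mathbf{I}_k$ is the identity matrix, and $\alpha_0=\sum_i\alpha_i$. A bar denotes an average over an iid sample of size $n$. The vectors $\log\mathbf{x}$ and $\mathbf{x}\log\mathbf{x}$ are formed coordinatewise. As usual, $\psi=(\log\Gamma)'$ and $\psi_1=\psi'$.

\subsection{Parameter Estimation}

\begin{definition}
A statistic $g\bigl(\overline{h(\mathbf{X})}\bigr)$ is a \emph{moment-type estimator} of $\bt$ if $g\bigl(\EE_{\bt}h(\mathbf{X})\bigr)=\bt$ for all $\bt$. This identity forces $\bt\mapsto\EE_{\bt}h(\mathbf{X})$ to be injective.
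\end{definition}

The next statement is the Central Limit Theorem followed by the delta method \citep[Theorem 3.1]{vaart1998}.

\begin{proposition}\label{prop:delta}
Let $g\bigl(\overline{h(\mathbf{X})}\bigr)$ be a moment-type estimator. If $\mathbf{V}=\VV(h(\mathbf{X}))$ is finite and $g$ is differentiable at $\bmu=\EE h(\mathbf{X})$ with Jacobian $\mathbf{G}$, then
\[
\sqrt n\,\bigl\{g\bigl(\overline{h(\mathbf{X})}\bigr)-\bt\bigr\}\overset{\mathcal L}{\longrightarrow}\mathcal N(\mathbf{0},\boldsymbol{\Sigma}),
\qquad
\boldsymbol{\Sigma}=\mathbf{G}\mathbf{V}\mathbf{G}^\top=\VV\bigl(\mathbf{G}h(\mathbf{X})\bigr).
\]
\end{proposition}

\subsection{Exponential Families}

Let $\mathbf{X}$ take values in $(0,\infty)^k$ and have the law
\begin{equation}\label{eq:family}
\exp\bigl\{\ba^\top\log\mathbf{x}-A(\ba)\bigr\}\,\nu(\mathrm{d}\mathbf{x}),\qquad \ba\in(0,\infty)^k,
\end{equation}
where the measure $\nu$ does not depend on $\ba$. Write $\partial_j=\partial/\partial\alpha_j$ and
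\[
\mathbf{m}=\EE(\mathbf{X}),\quad \mathbf{C}=\VV(\mathbf{X}),\quad J_{ij}=\partial_jm_i,\quad \lambda_j=\partial_jA,\quad \FI_{ij}=\partial_i\partial_jA.
\]
The centered observation, the score, and their product are
\[
U_j=X_j-m_j,\qquad L_j=\log X_j-\lambda_j,\qquad R_j=U_jL_j.
\]

\begin{lemma}\label{lem:score}
Every polynomial in $\mathbf{X}$ and $\log\mathbf{X}$ is integrable, and
\begin{gather}
\EE(L_j)=0,\qquad \EE(L_iL_j)=\FI_{ij},\qquad \EE(U_iL_j)=J_{ij},\label{eq:two}\\
\CC(U_i,R_j)=\partial_jC_{ij},\qquad \CC(L_j,R_i)=\partial_jJ_{ii},\label{eq:three}\\
\CC(R_i,R_j)=\partial_i\partial_jC_{ij}+J_{ij}J_{ji}+\FI_{ij}C_{ij}.\label{eq:four}
\end{gather}
\end{lemma}

\begin{proof}
For $\varepsilon>0$, $|\log t|\le(t^\varepsilon+t^{-\varepsilon})/\varepsilon$. So a polynomial in $\mathbf{x}$ and $\log\mathbf{x}$, times $\prod_ix_i^{\alpha_i}$, is dominated locally uniformly in $\ba$ by a finite combination of the $\nu$-integrable functions $\prod_ix_i^{\gamma_i}$, $\gamma_i>0$. This gives integrability and permits differentiation under the integral sign. The logarithmic derivative of the density \eqref{eq:family} in $\alpha_j$ is $L_j$. Hence, for any such polynomial $F$ with coefficients smooth in $\ba$,
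\begin{equation}\label{eq:rule}
\EE(FL_j)=\partial_j\EE(F)-\EE(\partial_jF).
\end{equation}
Note that $\partial_jU_i=-J_{ij}$ and $\partial_jL_i=-\FI_{ij}$ are not random. The choices $F=1,L_i,U_i$ give \eqref{eq:two}. For $F=U_iU_j$ and $F=R_i$, the derivative $\partial_jF$ is linear in $(\mathbf{U},\mathbf{L})$ and has mean zero, which gives \eqref{eq:three}. Finally, take $F=U_iU_jL_j$, whose mean is $\partial_jC_{ij}$, and use \eqref{eq:rule} with the index $i$:
\[
\EE(R_iR_j)=\partial_i\partial_jC_{ij}+J_{ii}J_{jj}+J_{ji}J_{ij}+\FI_{ij}C_{ij}.
\]
Subtracting $\EE(R_i)\EE(R_j)=J_{ii}J_{jj}$ gives \eqref{eq:four}.
\end{proof}

Both estimators below are built from the functions
\begin{equation}\label{eq:hc}
h(\mathbf{x})=(\mathbf{x},\log\mathbf{x},\mathbf{x}\log\mathbf{x}),\qquad
c(\mathbf{y})=\sum_j(y_{2k+j}-y_jy_{k+j}).
\end{equation}
Since $X_j\log X_j=\lambda_jU_j+m_jL_j+R_j+m_j\lambda_j$,
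\begin{equation}\label{eq:V}
\mathbf{V}=\mathbf{B}\,\VV\bigl((\mathbf{U},\mathbf{L},\mathbf{R})\bigr)\,\mathbf{B}^\top,\qquad
\mathbf{B}=\begin{bmatrix}\mathbf{I}_k&\mathbf{O}&\mathbf{O}\\ \mathbf{O}&\mathbf{I}_k&\mathbf{O}\\ \diag\bl&\diag\mathbf{m}&\mathbf{I}_k\end{bmatrix}.
\end{equation}
The first block of the middle factor is $\mathbf{C}$, and Lemma \ref{lem:score} lists all the others. Moreover, with $Q=\sum_jR_j$,
\begin{equation}\label{eq:c}
c(\bmu)=\tr\mathbf{J},\qquad \nabla c(\bmu)=(-\bl,-\mathbf{m},\mathbf{1}),\qquad \nabla c(\bmu)^\top h(\mathbf{X})=Q-\mathbf{m}^\top\bl.
\end{equation}

\section{Dirichlet Distribution}

\subsection{Distribution Overview}

\begin{definition}
For $k\ge2$, the Dirichlet law $\mathcal D_k(\ba)$ is \eqref{eq:family} with $\nu(\mathrm{d}\mathbf{x})=\mathrm{d}x_1\cdots\mathrm{d}x_{k-1}/\prod_ix_i$ on the simplex $\sum_ix_i=1$, and $A(\ba)=\sum_i\log\Gamma(\alpha_i)-\log\Gamma(\alpha_0)$.
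\end{definition}

\begin{lemma}\label{lem:dir}
Put $u=u(\alpha_0)=1/\{\alpha_0^2(\alpha_0+1)\}$ and $K_{ij}=\alpha_0\alpha_i\delta_{ij}-\alpha_i\alpha_j$. Under $\mathcal D_k(\ba)$,
\begin{gather*}
m_i=\frac{\alpha_i}{\alpha_0},\qquad J_{ij}=\frac{\delta_{ij}-m_i}{\alpha_0},\qquad C_{ij}=uK_{ij},\\
\lambda_j=\psi(\alpha_j)-\psi(\alpha_0),\qquad \FI_{ij}=\delta_{ij}\psi_1(\alpha_i)-\psi_1(\alpha_0).
\end{gather*}
\end{lemma}

\begin{proof}
From $\EE\bigl(\prod_iX_i^{r_i}\bigr)=e^{A(\ba+\mathbf{r})-A(\ba)}$ one reads off $\EE(X_i)=\alpha_i/\alpha_0$ and $\EE(X_iX_j)=\alpha_i(\alpha_j+\delta_{ij})/\{\alpha_0(\alpha_0+1)\}$, hence $\mathbf{C}$. The other formulas are derivatives of $\mathbf{m}$ and $A$.
\end{proof}

\subsection{Estimators and Properties}

\begin{theorem}[Oikonomidis and Trevezas]\label{th:dir}
For a sample of size $n\ge2$ from $\mathcal D_k(\ba)$, the SAME
\[
\breve\alpha_i=\frac{(k-1)\overline{X_i}}{\sum_j\bigl[\,\overline{X_j\log X_j}-\overline{X_j}\;\overline{\log X_j}\,\bigr]}
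\]
is almost surely well defined and positive. It is a moment-type estimator, with $h$ as in \eqref{eq:hc} and $g_i(\mathbf{y})=(k-1)y_i/c(\mathbf{y})$, and
\[
\sqrt n(\breve{\ba}-\ba)\overset{\mathcal L}{\longrightarrow}\mathcal N_k(\mathbf{0},\boldsymbol{\Sigma}),\qquad \boldsymbol{\Sigma}=\mathbf{G}\mathbf{V}\mathbf{G}^\top.
\]
Here $\mathbf{V}$ is \eqref{eq:V} with the values of Lemma \ref{lem:dir}, and $\mathbf{G}=[\mathbf{G}_1\ \mathbf{G}_2\ \mathbf{G}_3]$ has entries
\begin{equation}\label{eq:G}
G_{1ij}=\alpha_0\delta_{ij}+\frac{\alpha_0\alpha_i\{\psi(\alpha_j)-\psi(\alpha_0)\}}{k-1},\qquad
G_{2ij}=\frac{\alpha_i\alpha_j}{k-1},\qquad
G_{3ij}=-\frac{\alpha_0\alpha_i}{k-1}.
\end{equation}
Explicitly, with $s=\sum_j\alpha_j(\alpha_0-\alpha_j)\psi_1(\alpha_j)$,
\begin{equation}\label{eq:Sigma}
(\alpha_0+1)\Sigma_{ij}=\alpha_0\alpha_i\delta_{ij}+\frac{(\alpha_0+2)\alpha_i\alpha_j-\alpha_0(\alpha_i+\alpha_j)}{k-1}+\frac{s\,\alpha_i\alpha_j}{(k-1)^2}.
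\end{equation}
\end{theorem}

\begin{proof}
\emph{The limit law.} The logarithm is strictly increasing, so each sample covariance in the denominator is almost surely positive. By \eqref{eq:c}, $c(\bmu)=\tr\mathbf{J}=(k-1)/\alpha_0$. Thus $g(\bmu)=\ba$, and Proposition \ref{prop:delta} applies. At $\bmu$ the quotient rule reads
\[
\mathrm{d}g_i=\alpha_0\Bigl(\mathrm{d}y_i-\frac{\alpha_i}{k-1}\,\mathrm{d}c\Bigr).
\]
Together with \eqref{eq:c}, this gives \eqref{eq:G} and
\begin{equation}\label{eq:lin}
\boldsymbol{\Sigma}=\alpha_0^2\,\VV\Bigl(\mathbf{U}-\frac{Q}{k-1}\,\ba\Bigr).
\end{equation}

\emph{The closed form.} Since $\partial_jK_{ij}=\alpha_0\delta_{ij}-\alpha_i$, the product rule gives
\begin{align*}
\partial_jC_{ij}&=u\,(\alpha_0\delta_{ij}-\alpha_i)+u'K_{ij},\\
\partial_i\partial_jC_{ij}&=u\,(\delta_{ij}-1)+u'(2\alpha_0\delta_{ij}-\alpha_i-\alpha_j)+u''K_{ij}.
\end{align*}
The rows of $\mathbf{K}$ sum to zero, so summing \eqref{eq:three} over $j$ gives
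\[
\CC(U_i,Q)=u\,(\alpha_0-k\alpha_i).
\]
Next, sum the three terms of \eqref{eq:four} over $i$ and $j$. The first gives $-uk(k-1)$, because the coefficients of $u'$ and $u''$ sum to zero. The second gives $\tr\mathbf{J}^2=(k-1)/\alpha_0^2$, because $\alpha_0\mathbf{J}=\mathbf{I}_k-\mathbf{m}\mathbf{1}^\top$ is idempotent. The third gives $us$, because $\psi_1(\alpha_0)$ is multiplied by $\sum_{i,j}C_{ij}=0$. Therefore
\[
\VV(Q)=u\,\{s+(k-1)(\alpha_0+1-k)\}.
\]
As $\alpha_0^2u=1/(\alpha_0+1)$, expanding \eqref{eq:lin} yields
\[
(\alpha_0+1)\Sigma_{ij}=K_{ij}-\frac{\alpha_0(\alpha_i+\alpha_j)-2k\alpha_i\alpha_j}{k-1}
+\alpha_i\alpha_j\Bigl\{\frac{s}{(k-1)^2}+\frac{\alpha_0+1-k}{k-1}\Bigr\}.
\]
This is \eqref{eq:Sigma}, since $-(k-1)+2k+(\alpha_0+1-k)=\alpha_0+2$.
\end{proof}

\begin{remark}
Theorem 3.6 of \citet{ot2023} prints $G_{2ij}=\alpha_0\alpha_i\alpha_j/(k-1)$. The factor $\alpha_0$ is a misprint: the derivative in their own proof, $(k-1)y_iy_j/c^2(\mathbf{y})$, equals $\alpha_i\alpha_j/(k-1)$ at $\bmu$. Formula \eqref{eq:Sigma} agrees with equation (3) of \citet{ot2026}.
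\end{remark}

\section{Multivariate Gamma Distribution}

The proof of the main theorem is now complete. This section obtains its companion, Theorem 4.7 of \citet{ot2023}, from the same lemma.

\subsection{Distribution Overview}

\begin{definition}
The law $\mathcal{MG}_k(\ba,\beta)$ is that of the partial sums $X_i=Z_1+\dots+Z_i$ of independent Gamma variables $Z_i$ with shapes $\alpha_i$ and common scale $\beta$.
\end{definition}

The vector $\mathbf{Z}$ is recovered from $\mathbf{X}$ by differencing. For fixed $\beta$, its law has the form \eqref{eq:family} with $\nu(\mathrm{d}\mathbf{z})=\prod_iz_i^{-1}e^{-z_i/\beta}\mathrm{d}z_i$ and $A(\ba)=\sum_i\log\Gamma(\alpha_i)+\alpha_0\log\beta$. In the notation of Section 2, applied to $\mathbf{Z}$,
\begin{gather*}
m_i=\beta\alpha_i,\qquad J_{ij}=\beta\delta_{ij},\qquad C_{ij}=\beta^2\alpha_i\delta_{ij},\\
\lambda_j=\psi(\alpha_j)+\log\beta,\qquad \FI_{ij}=\psi_1(\alpha_i)\delta_{ij}.
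\end{gather*}

\subsection{Estimators and Properties}

\begin{theorem}
For a sample from $\mathcal{MG}_k(\ba,\beta)$, the SAME $\breve\beta=c\bigl(\overline{h(\mathbf{Z})}\bigr)/k$, $\breve\alpha_i=\overline{Z_i}/\breve\beta$ is a moment-type estimator of $(\ba,\beta)$, with $g_{k+1}=c/k$ and $g_i=y_i/g_{k+1}$. It is asymptotically normal with matrix $\boldsymbol{\Sigma}=\mathbf{G}\mathbf{V}\mathbf{G}^\top$, where $\mathbf{V}$ is \eqref{eq:V} and
\[
\mathbf{G}=\frac1\beta\begin{bmatrix}\mathbf{I}_k&\mathbf{O}&\mathbf{O}\\ \mathbf{0}^\top&\mathbf{0}^\top&\mathbf{0}^\top\end{bmatrix}
+\frac1k\begin{bmatrix}-\ba/\beta\\1\end{bmatrix}
\begin{bmatrix}-\bl^\top&-\beta\ba^\top&\mathbf{1}^\top\end{bmatrix}.
\]
Explicitly, with $\kappa=\{k+\sum_j\alpha_j\psi_1(\alpha_j)\}/k^2$,
\[
\Sigma_{ij}=\alpha_i\delta_{ij}-\frac{\alpha_i+\alpha_j}{k}+\kappa\alpha_i\alpha_j,\qquad
\Sigma_{i,k+1}=\beta\Bigl(\frac1k-\kappa\alpha_i\Bigr),\qquad
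\Sigma_{k+1,k+1}=\kappa\beta^2.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:c}, $c(\bmu)=k\beta$, so $g(\bmu)=(\ba,\beta)$ and Proposition \ref{prop:delta} applies. At $\bmu$, $\mathrm{d}g_{k+1}=\mathrm{d}c/k$ and $\mathrm{d}g_i=(\mathrm{d}y_i-\alpha_i\,\mathrm{d}c/k)/\beta$. This gives $\mathbf{G}$ and shows that $\boldsymbol{\Sigma}$ is the variance-covariance matrix of $\bigl((\mathbf{U}-\ba Q/k)/\beta,\;Q/k\bigr)$. Summing \eqref{eq:three} and \eqref{eq:four} gives $\CC(U_i,Q)=\beta^2$ and $\VV(Q)=k^2\kappa\beta^2$, and the entries follow by bilinearity.
\end{proof}

\section{Conclusions}

To first order, both estimators are linear in the centered observation $\mathbf{U}$ and in its inner product $Q$ with the score. In any family of the form \eqref{eq:family}, Lemma \ref{lem:score} gives
\[
\EE(Q)=\tr\mathbf{J},\qquad \CC(U_i,Q)=\sum_j\partial_jC_{ij},\qquad
\VV(Q)=\sum_{i,j}\partial_i\partial_jC_{ij}+\tr\mathbf{J}^2+\tr(\FI\mathbf{C}).
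\]
These identities do the work of the moment tables. They also explain why the digamma terms of $\mathbf{G}$ and $\mathbf{V}$ are absent from $\boldsymbol{\Sigma}$. In both families $\mathbf{m}$ and $\mathbf{C}$ are rational in the parameters, so a special function can enter only through the Fisher information, in the single term $\tr(\FI\mathbf{C})$.

\end{document}
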